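# Uniformly Least Biased and Efficient Estimation in Binary-Choice Regression Models

Claude

*Autonomous unpublished manuscript*

Many robust estimators exist for binary-choice models such as probit and logit, but how small their bias under contamination can be made has been known only up to a factor. We determine the smallest bias exactly for every continuous real function of the coefficients. The contamination adds, deletes, and misclassifies observations at given prices. We require that adding and deleting cost the same, or that neither is cheaper than misclassifying. Under this condition, a single estimator has the smallest maximum bias among all Fisher-consistent estimators, simultaneously for all parameter values, all distributions of the explanatory variables, and all amounts of contamination. For all other prices, and for total variation neighborhoods, a uniformly best estimator fails to exist already with one regressor. The result gives the maximal breakdown point in closed form. For $n$ independent observations and $p$ coefficients, the bias bound holds after adding a term of order $\sqrt{p/n}$ to the amount of contamination. An adaptive version has the same asymptotic bias bound and, under standard conditions, equals the maximum likelihood estimator on clean data with probability tending to one. The optimality extends to an unknown continuous, strictly increasing link, with a further term of order $n^{-1/3}$.

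Keywords: asymptotic efficiency, binary-choice regression, breakdown point, maximum bias, misclassification, robust estimation

## 1. INTRODUCTION

In a binary-choice model, a response $y\in\{0,1\}$ depends on explanatory variables $x$ through $P(y=1|x)=F(x^\top\beta)$. The maximum likelihood estimator (MLE) is efficient, but a few added observations can drive it to zero (Croux et al. 2002). Robust alternatives were proposed by Copas (1988), Künsch et al. (1989), Carroll and Pederson (1993), Christmann (1994), Bianco and Yohai (1996), Gervini (2005), and Valdora and Yohai (2026), among others. Our starting point is Čížek (2007), who trims the likelihood symmetrically in the two responses and selects the amount of trimming from the data, in order to combine a positive breakdown point with full efficiency. This raises the question of how robust an efficient estimator, or any estimator, can be in this model.

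For a symmetric unimodal location model, Huber (1964) answered the question: among equivariant estimators, the median has the smallest maximum bias at every level of contamination. In regression, the known optimality results are weaker. They concern restricted classes of estimators (Martin et al. 1989) or infinitesimal contamination (Künsch et al. 1989; Rieder 1994), or they hold up to a factor (Maronna and Yohai 1993; He and Simpson 1993). The closest general result is due to Donoho and Liu (1988). Let $b(\varepsilon)$ be the largest change of the parameter among model distributions within distance $\varepsilon$ of the true one. Then every Fisher-consistent functional has maximum bias at least $b(\varepsilon)$, and a minimum distance functional has maximum bias at most $b(2\varepsilon)$. The same doubling appears in the finite-sample theory of Zhu et al. (2022). For binary regression with an arbitrary design, Baraud and Chen (2022) obtain Hellinger bounds with large constants.

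Here we show that the lower bound itself can be attained in binary-choice regression, globally and without knowledge of the design or of the amount of contamination. No symmetry or equivariance is used. Two things are needed: each quantity of interest is estimated separately, and the possible alterations of the data are priced in a balanced way, for example by counting each as one. We prove that neither requirement can be dropped. The reason for the result is that every response probability moves monotonically as $\beta$ moves along a line. Two parameter values therefore cannot both fit the data better than a value between them, in the sense of the comparison defined below.

Several ingredients are classical. Estimators built from pairwise tests go back to Huber (1968) and Birgé (1983). Our tests use the comparison sets of Yatracos (1985), and their sign structure resembles regression depth (Rousseeuw and Hubert 1999). Choosing a point between a supremum of lower bounds and an infimum of upper bounds is the device of McShane (1934). The adaptive step is a limited translation rule in the spirit of Efron and Morris (1971).

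Section 2 introduces the model, the lower bound, and the estimator. Its optimality and asymptotic distribution are derived in Section 3. Section 4 gives finite-sample bounds, treats an unknown link, and works out an example. The proofs are in Appendix B.

## 2. MODEL, CONTAMINATION, AND ESTIMATION

We consider models $P(y=1|x)=\eta_\beta(x)$, where $\beta$ lies in a convex subset $B$ of a real vector space and each $\eta_\beta$ is a Borel function with values in $(0,1)$. The aim is to estimate a real quantity $\theta(\beta)$.

**Assumptions**

1. For every $x$ and $t\in(0,1)$, there is an affine function $\ell_{x,t}$ on $B$ such that $\operatorname{sign}\{\eta_\beta(x)-t\}=\operatorname{sign}\ell_{x,t}(\beta)$ for all $\beta$, where $\operatorname{sign}0=0$.
2. The function $\theta$ is continuous on every line segment in $B$.

The *standard model* has $B=\mathbb R^p$ and $\eta_\beta(x)=F(x^\top\beta)$, where $F$ is a known increasing bijection from $\mathbb R$ onto $(0,1)$ with $F(0)=1/2$. It satisfies Assumption 1 with $\ell_{x,t}(\beta)=x^\top\beta-F^{-1}(t)$. The heteroscedastic model $F\{x^\top b/(1+z^\top a)\}$, with non-negative vectors $z=z(x)$ and $a$, satisfies it with $\ell_{x,t}(b,a)=x^\top b-(1+z^\top a)F^{-1}(t)$. Examples of $\theta$ in probit and logit are a coefficient, the norm of $\beta$, and a predicted probability or marginal effect at a given point.

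For a finite measure $G$, called the design, let $P_{\beta,G}$ be the measure with marginal $G$ and conditional success probability $\eta_\beta$. We write $|Q|$ for the mass of a measure and $Q\psi=\int\psi\,dQ$. The true parameter is $\beta_0$, and the true design has mass one.

### 2.1. Contamination and the unavoidable bias

Fix prices $c_A,c_D,c_M\in[1,\infty]$ for adding, deleting, and misclassifying an observation, scaled so that the smallest equals one. The neighborhood $\mathcal N_\varepsilon(P)$, $0\le\varepsilon<\infty$, consists of all non-zero measures

$$Q=P+A-D-M+\bar M\quad\text{with}\quad c_A|A|+c_D|D|+c_M|M|\le\varepsilon. \tag{1}$$

Here $A,D,M$ are non-negative measures with $D+M\le P$, the measure $\bar M$ is the image of $M$ under $(x,y)\mapsto(x,1-y)$, and $\infty\cdot0=0$. Added observations may be arbitrary leverage points.

We call the prices *balanced* if

$$c_A=c_D\qquad\text{or}\qquad c_M\le\min(c_A,c_D).$$

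The main case is that of *unit prices* $(1,1,1)$, where $n\varepsilon$ is the number of alterations made to a sample of size $n$. The prices $(1,1,\infty)$, which permit additions and deletions, are also balanced. The gross-error model, with prices $(1,\infty,\infty)$, is not, although its neighborhoods are contained in those of both examples.

A functional $T(Q)\in[-\infty,\infty]$ is always understood to depend on $Q/|Q|$ only. A design $G$ is *identifying* if $\eta_\beta=\eta_\nu$ $G$-almost everywhere implies $\theta(\beta)=\theta(\nu)$. In the standard model, this holds whenever $G$ is not concentrated on a proper linear subspace. A functional is *Fisher consistent* if $T(P_{\beta,G})=\theta(\beta)$ for all $\beta$ and all identifying $G$.

Some contamination is undetectable because it leads to another member of the model. To compute its cost, put

$$w(t)=\min\Big\{\frac{c_A}{t},\frac{c_D}{1-t},c_M\Big\},$$

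$$\Delta_G(\beta,\nu)=\int\big\{w(\eta_\nu)(\eta_\beta-\eta_\nu)_++w(1-\eta_\nu)(\eta_\nu-\eta_\beta)_+\big\}\,dG. \tag{2}$$

**Lemma 1** *For any prices, $\mathcal N_\varepsilon(P_{\beta,G})$ contains a measure of the form $P_{\nu,G'}$ if and only if $\Delta_G(\beta,\nu)\le\varepsilon$. In that case, $G'$ can be chosen with the same null sets as $G$. Moreover, the prices are balanced if and only if $w(t)=w(1-t)$ for all $t$, and then $1\le w\le2$.*

For given $\beta_0$ and $G$, define

$$\theta_-(\varepsilon)=\inf\{\theta(\nu):\Delta_G(\beta_0,\nu)\le\varepsilon\},\qquad \theta_+(\varepsilon)=\sup\{\theta(\nu):\Delta_G(\beta_0,\nu)\le\varepsilon\}.$$

If $G$ is identifying, Lemma 1 shows that every Fisher-consistent $T$ satisfies

$$\inf_{Q\in\mathcal N_\varepsilon(P_{\beta_0,G})}T(Q)\le\theta_-(\varepsilon),\qquad \sup_{Q\in\mathcal N_\varepsilon(P_{\beta_0,G})}T(Q)\ge\theta_+(\varepsilon). \tag{3}$$

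This is the Donoho–Liu bound for the neighborhoods (1). We call a Fisher-consistent functional *uniformly least biased* if, for all $\beta_0$, all identifying $G$, and all $\varepsilon$, no Fisher-consistent functional has a smaller maximum upward bias or a smaller maximum downward bias.

This property is equivalent to equality in (3) everywhere. Indeed, equality at one given pair $(\beta_0,G)$ is achieved by the functional that returns the correct value at model distributions with identifying designs and returns $\theta(\beta_0)$ elsewhere. A uniformly least biased functional must match all of these competitors at once, although each of them is built with knowledge of the truth.

### 2.2. Crossing estimator and its adaptive version

Let the prices be balanced, and define the weighted residual $\chi(y,t)=w(t)(y-t)$. Two parameter values are compared by

$$\psi_{\beta,\nu}(x,y)=\operatorname{sign}\{\eta_\beta(x)-\eta_\nu(x)\}\,\chi\{y,\eta_\nu(x)\},\qquad S_Q(\beta,\nu)=\frac{Q\psi_{\beta,\nu}}{|Q|}. \tag{4}$$

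A positive value means that the residuals at $\nu$ point towards $\beta$. For a sample in the standard model with unit prices, the statistic is

$$\frac1n\sum_{i=1}^n\operatorname{sign}\{x_i^\top(\beta-\nu)\}\,\{y_i-F(x_i^\top\nu)\}.$$

For a tolerance $\tau\ge0$, put

$$\begin{aligned}L_\tau(Q)&=\sup_{\beta\in B}\ \inf\{\theta(\nu):S_Q(\beta,\nu)\le\tau\},\\ U_\tau(Q)&=\inf_{\beta\in B}\ \sup\{\theta(\nu):S_Q(\beta,\nu)\le\tau\}.\end{aligned} \tag{5}$$

Each candidate $\beta$ thus proposes the range of $\theta$ over the values $\nu$ that it fails to beat. The central fact is that these proposals are always compatible.

**Lemma 2** *Under Assumptions 1–2 and balanced prices, $L_\tau(Q)\le L_0(Q)\le U_0(Q)\le U_\tau(Q)$ for every non-zero finite measure $Q$ and every $\tau\ge0$.*

A *crossing estimator* $\hat\theta^{(CE)}$ is any functional with values in $[L_0,U_0]$. Given an initial estimator $\tilde\theta$, such as $\theta(\hat\beta^{(MLE)})$, and tolerances $\tau_n\to0$, the *adaptive crossing estimator* is

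$$\hat\theta^{(ACE)}=\operatorname{median}\{L_{\tau_n},\ \tilde\theta,\ U_{\tau_n}\}.$$

If the MLE does not exist, $\tilde\theta$ may be set to any value. Neither estimator uses $\varepsilon$ or $G$, and neither downweights observations by their distance in the space of explanatory variables.

## 3. PROPERTIES OF CROSSING ESTIMATORS

We first determine the maximum bias and the breakdown point, then the asymptotic distribution, and finally the limits of the result. The regularity conditions used in Section 3.2 are listed in Appendix A.

### 3.1. Maximum bias and breakdown point

**Theorem 1** *Let Assumptions 1–2 hold and let the prices be balanced. For every $\beta_0$, every design $G$, all $\varepsilon,\tau\ge0$, and every $Q\in\mathcal N_\varepsilon(P_{\beta_0,G})$,*

$$\theta_-\{\varepsilon+\tau(1+\varepsilon)\}\le L_\tau(Q)\le U_\tau(Q)\le\theta_+\{\varepsilon+\tau(1+\varepsilon)\}.$$

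*In particular, every crossing estimator is Fisher consistent, attains equality in (3) at all identifying designs, and is uniformly least biased.*

Thus no contamination moves the crossing estimator further than undetectable contamination of the same cost can move every estimator. All breakdown points defined through the bias are then maximal as well. For example, if a coefficient $\beta_{0j}$ is positive, the least cost of making its estimate negative is $\inf\{\Delta_G(\beta_0,\nu):\nu_j<0\}$, and no Fisher-consistent functional withstands more.

The usual forms of breakdown in binary regression are implosion to zero and explosion to infinity. For a functional $T$ estimating $\|\beta\|$, define

$$\varepsilon_0(T)=\inf\Big\{\varepsilon:\inf_{\mathcal N_\varepsilon(P_{\beta_0,G})}T\le0\Big\},\qquad \varepsilon_\infty(T)=\inf\Big\{\varepsilon:\sup_{\mathcal N_\varepsilon(P_{\beta_0,G})}T=\infty\Big\}.$$

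**Theorem 2** *Consider the standard model with balanced prices, $\theta(\beta)=\|\beta\|$, $\beta_0\ne0$, and $G(x^\top v=0)=0$ for all $v\ne0$. Let $R=\int\min(\eta_{\beta_0},1-\eta_{\beta_0})\,dG$ be the Bayes error. Every Fisher-consistent functional satisfies*

$$\varepsilon_0(T)\le\min(2,c_M)\,(1/2-R),\qquad \varepsilon_\infty(T)\le R,$$

*and the crossing estimator attains both bounds.*

The bounds apply to the norm of any Fisher-consistent estimator of $\beta$. The overall breakdown point $\min(\varepsilon_0,\varepsilon_\infty)$ therefore never exceeds $1/4$ at unit prices, or $1/3$ under additions and deletions. In the latter case, the implosion in the proof can be carried out by additions alone. Hence $1-2R$ is also the largest possible additive breakdown point with respect to implosion, the failure studied by Croux et al. (2002) and Čížek (2007).

### 3.2. Asymptotic distribution

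Although it is defined by a nested optimization, the crossing estimator is asymptotically linear.

**Theorem 3** *Under balanced prices and Assumptions 2–4, on uncontaminated data,*

$$\sqrt n\{\hat\theta^{(CE)}-\theta(\beta_0)\}=\frac{\sigma}{\sqrt n}\sum_{i=1}^n\operatorname{sign}(x_i^\top u_*)\,\chi\{y_i,\eta_{\beta_0}(x_i)\}+o_P(1),$$

*where $u_*$ and $\sigma$ are defined in Assumption 4. The limit is normal with mean zero and variance $\sigma^2\int w(\eta_{\beta_0})^2\eta_{\beta_0}(1-\eta_{\beta_0})\,dG$.*

Like the median, this estimator is in general not efficient. The adaptive version removes the loss.

**Theorem 4** *Let the prices be balanced and Assumptions 2–3 hold. Suppose that $\tau_n\to0$, $\sqrt n\tau_n\to\infty$, and $\tilde\theta=\theta(\tilde\beta)$ with $\tilde\beta-\beta_0=O_P(n^{-1/2})$. On uncontaminated data, $\hat\theta^{(ACE)}=\tilde\theta$ with probability tending to one. In particular, started from the MLE, it is asymptotically efficient whenever the MLE is.*

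By Theorem 1, efficiency costs only the vanishing term $\tau_n(1+\varepsilon)$ in the bias bound, however badly the initial estimator behaves under contamination.

### 3.3. Limits of uniform optimality

**Theorem 5** *Consider the standard model.*

*(i) If the prices are not balanced, no uniformly least biased functional exists for $p=1$ and $\theta(\beta)=\beta$.*

*(ii) The same holds if the neighborhoods are total variation balls of probability measures.*

*(iii) Let $p\ge2$, take unit prices, and let $F$ have a continuous positive derivative near zero. If $K<2p/(p+1)$, no $\mathbb R^p$-valued functional $\hat\beta$ satisfies $\theta\{\hat\beta(Q)\}\le\theta_+(K\varepsilon)$ for all linear $\theta$, all $\beta_0$, all identifying $G$, all $\varepsilon$, and all $Q\in\mathcal N_\varepsilon(P_{\beta_0,G})$.*

Theorem 1 and part (i) characterize the prices for which uniform optimality is possible in general. Under gross errors or replacement of observations, the guarantees of Theorem 1 still apply, since a replacement is one deletion and one addition. In those two models, however, no estimator is best everywhere.

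Part (iii) shows that every estimator of the whole vector loses, at some design, a factor that tends to two with the dimension. Separate estimation of each quantity is therefore essential. The constant $2p/(p+1)$ is familiar from the geometry of normed spaces (Bohnenblust 1938).

## 4. FINITE-SAMPLE PROPERTIES

Let the observations $(x_i,y_i)$, $i=1,\dots,n$, be independent and follow the model with parameter $\beta_0$. Let $G$ be the average of the distributions of the $x_i$, so that fixed designs are included. Write $P_n$ for the empirical distribution. The observed data form a measure $Q\in\mathcal N_\varepsilon(P_n)$ with mass $1/n$ per observation, and the alterations may depend on the entire sample. With a universal constant $C$ and $\delta\in(0,1)$, put

$$r_n(d,\delta)=C\sqrt{d/n}+\sqrt{2\log(1/\delta)/n}.$$

### 4.1. Parametric models

**Theorem 6** *Let Assumptions 1–2 hold and let the prices be balanced. Let $B\subset\mathbb R^d$ be a Borel set and $(x,\beta)\mapsto\eta_\beta(x)$ a Borel function.*

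*(i) With probability at least $1-\delta$, simultaneously for all $\varepsilon,\tau\ge0$, all $Q\in\mathcal N_\varepsilon(P_n)$, and all $\theta$ satisfying Assumption 2,*

$$\theta_-(\varepsilon')\le L_\tau(Q)\le U_\tau(Q)\le\theta_+(\varepsilon'),\qquad \varepsilon'=\varepsilon+\tau(1+\varepsilon)+r_n(d,\delta).$$

*(ii) Let the observations be identically distributed with identifying $G$. Consider any estimator that is symmetric in the observations and consistent at every model distribution with an identifying design. If $\Delta_G(\beta_0,\nu)<\varepsilon$, there are random alterations, of cost at most $\varepsilon$ with probability tending to one, under which this estimator converges in probability to $\theta(\nu)$.*

*(iii) In the standard model with unit prices and $n\ge p$, put $r=\sqrt{p/n}/64$. There are a design and a continuous $\theta$ such that every estimator, for some $\beta_0$, falls outside $[\theta_-(r),\theta_+(r)]$ on uncontaminated data with probability at least $(1-e^{-p/32})/2$.*

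Part (i) needs no moment condition and no bound on $\beta_0$. Since $\theta_\pm$ are monotone, parts (i) and (ii) match asymptotically at all but countably many $\varepsilon$. The optimality thus holds among consistent estimators and not only among functionals. By part (iii), the order of the remainder cannot be improved in general.

### 4.2. Unknown link

Now let $P(y=1|x)=F(x^\top b)$, where $b\in\mathbb R^p$ is normalized by $b_1=1$ and $F$ is an unknown increasing bijection from $\mathbb R$ onto $(0,1)$. We parametrize the model by $\beta=(b,q)$, where $q=F^{-1}$. The set $B$ of these pairs is convex, and Assumption 1 holds with

$$\ell_{x,t}(b,q)=x^\top b-q(t).$$

Theorem 1 therefore applies to the semiparametric model as it stands.

For finite samples, take $N=\lceil n^{1/3}\rceil+1$. Let $B_N\subset B$ consist of the pairs in which $q(t)$ is a piecewise linear function of $\log\{t/(1-t)\}$, with knots at $t=1/N,\dots,(N-1)/N$ and slope one on the two outer pieces. We compute $L_\tau$ and $U_\tau$ with both parameters in (5) restricted to $B_N$. The bounds $\theta_\pm$ remain those of the full model $B$.

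**Theorem 7** *Let the prices be balanced and let $\theta$ be a continuous function of $b$. The conclusion of Theorem 6(i) holds with*

$$\varepsilon'=\varepsilon+\tau(1+\varepsilon)+4/N+r_n(p+N,\delta).$$

*Suppose further that the data are uncontaminated and identically distributed, $E\|x\|<\infty$, the true link is Lipschitz, and $\theta=b_j$ for some $j\ge2$. If $n^{1/3}\tau_n\to\infty$ and $\tilde\theta$ is $\sqrt n$-consistent, then $\hat\theta^{(ACE)}=\tilde\theta$ with probability tending to one.*

For instance, $\tilde\theta$ can be the estimator of Klein and Spady (1993). If their conditions also hold and $\tau_n\to0$, the resulting estimator is semiparametrically efficient and satisfies the optimal asymptotic bias bound.

### 4.3. Example

Consider probit with $x\sim N(0,I_p)$, unit prices, and $\theta(\beta)=\beta_j$. For an independent standard normal variable $e$, $\Delta_G(\beta_0,\nu)$ is the probability that $x^\top\beta_0+e$ and $x^\top\nu+e$ differ in sign. It equals the angle between $(\beta_0,1)$ and $(\nu,1)$ divided by $\pi$.

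Let $\varepsilon<\pi^{-1}\arctan(1/\|\beta_0\|)$. The vectors within angle $\pi\varepsilon$ of $(\beta_0,1)$ form the cone over the ball with that center and radius $\sqrt{1+\|\beta_0\|^2}\sin\pi\varepsilon<1$. Projecting onto the $j$th and last coordinates gives

$$\theta_\pm(\varepsilon)=\tan\left\{\arctan\beta_{0j}\pm\arcsin\left(\sqrt{\frac{1+\|\beta_0\|^2}{1+\beta_{0j}^2}}\,\sin\pi\varepsilon\right)\right\}.$$

For $\beta_0=(1,-1,0,\dots,0)^\top$ and $j=1$, the optimal range is $[0.67,1.49]$ at $\varepsilon=0.05$ and $[0.42,2.38]$ at $\varepsilon=0.10$, in every dimension. A guarantee with $2\varepsilon$ in place of $\varepsilon$ gives the second interval already at $5\%$ contamination and is unbounded at $10\%$.

## 5. CONCLUSION

Under balanced prices, every continuous real function of the parameters of a binary-choice model satisfying Assumption 1 has an estimator that plays the role of the median. It has the smallest possible maximum bias at all designs, parameter values, and contamination levels. In the standard model under the usual regularity conditions, this is compatible with full efficiency.

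Two matters are not addressed. The optimization in (5) is not convex, and we do not provide a fast algorithm for it. Also, quantities that depend on the unknown design, such as marginal effects averaged over $G$, are not covered.

## A. Assumptions

The following conditions are used in Section 3.2.

3. The observations are independent and identically distributed and follow the standard model with fixed $p$. The link has a bounded, continuous, positive derivative $f$. Moreover, $E\|x\|<\infty$, and $G$ is not concentrated on a proper linear subspace.
4. The function $\theta$ is differentiable at $\beta_0$ with gradient $g\ne0$. Put $h(x)=w\{F(x^\top\beta_0)\}f(x^\top\beta_0)$ and define the norm $H(u)=E\{h(x)|x^\top u|\}$. The maximum $\sigma=\max\{g^\top u:H(u)=1\}$ is attained at some $u_*$ with $G(x^\top u_*=0)=0$.

## B. Proofs

Limit statements are understood in outer probability where measurability is in doubt.

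**Proof of Lemma 1.** For arbitrary prices, write $u=\eta_\beta(x)$ and $t=\eta_\nu(x)$, and define

$$\psi_{\beta,\nu}(x,y)=I(u>t)\,w(t)(y-t)+I(u<t)\,w(1-t)(t-y).$$

This agrees with (4) when $w$ is symmetric. By the definition of $w$, the function $\psi=\psi_{\beta,\nu}$ satisfies

$$-c_A\le\psi\le c_D,\qquad|\psi(x,1)-\psi(x,0)|\le c_M. \tag{6}$$

For any bounded function satisfying (6), definition (1) gives

$$P\psi\le Q\psi+\varepsilon\qquad\text{for all }Q\in\mathcal N_\varepsilon(P). \tag{7}$$

The conditional mean of $\psi_{\beta,\nu}$ given $x$ is zero under $\nu$, and it is the integrand of (2) under $\beta$. Suppose that $P_{\nu,G'}\in\mathcal N_\varepsilon(P_{\beta,G})$. Apply (7) to $\psi_{\beta,\nu}I(1/k\le\eta_\nu\le1-1/k)$ and let $k\to\infty$. Monotone convergence gives $\Delta_G(\beta,\nu)\le\varepsilon$.

Conversely, suppose that $u>t$ at $x$. Per unit of design mass, each of the following operations changes the proportion of ones from $u$ to $t$:

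- adding mass $(u-t)/t$ of zeros;
- deleting mass $(u-t)/(1-t)$ of ones;
- misclassifying mass $u-t$ of ones.

The last two masses are smaller than $u$, so the operations are feasible and leave positive mass at $x$. The cheapest costs $w(t)(u-t)$. If $u<t$, exchange the roles of zeros and ones. Using the cheapest operation at every $x$ produces $P_{\nu,G'}$ at cost $\Delta_G(\beta,\nu)$, with $G'$ equivalent to $G$.

Finally, $w$ is symmetric if $c_A=c_D$, and it is constant if $c_M\le\min(c_A,c_D)$. Conversely, symmetry implies that the limits $w(0+)=\min(c_D,c_M)$ and $w(1-)=\min(c_A,c_M)$ agree, which forces one of these two cases. By the scaling of prices, either $c_M=1$ and $w\equiv1$, or $c_A=c_D=1$ and $w(t)=\min\{1/\max(t,1-t),c_M\}$. In both cases, $1\le w\le2$, $w(0+)=w(1-)=1$, and $|\chi|\le1$. $\square$

**Proof of Lemma 2.** The outer inequalities hold because the sets in (5) grow with $\tau$. Put $V_\beta=\{\nu:S_Q(\beta,\nu)\le0\}$, and note that $\beta\in V_\beta$. If $L_0>U_0$, there are $\beta,\gamma\in B$ and a real number $s$ such that

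$$\sup\theta(V_\gamma)<s<\inf\theta(V_\beta).$$

Then $\theta(\gamma)<s<\theta(\beta)$. By Assumption 2, some $\nu$ strictly between $\beta$ and $\gamma$ has $\theta(\nu)=s$. This point belongs to neither set, so $S_Q(\beta,\nu)>0$ and $S_Q(\gamma,\nu)>0$.

Fix $x$ and let $t=\eta_\nu(x)$. The affine function $\ell_{x,t}$ vanishes at $\nu$, so $\operatorname{sign}\ell_{x,t}(\beta)=-\operatorname{sign}\ell_{x,t}(\gamma)$. By Assumption 1, $\psi_{\beta,\nu}=-\psi_{\gamma,\nu}$ everywhere. Hence $S_Q(\beta,\nu)=-S_Q(\gamma,\nu)$, a contradiction. $\square$

**Proof of Theorem 1.** We have $|Q|\le1+\varepsilon$ because $c_A\ge1$. If $S_Q(\beta_0,\nu)\le\tau$, then (7) gives

$$\Delta_G(\beta_0,\nu)=P_{\beta_0,G}\psi_{\beta_0,\nu}\le Q\psi_{\beta_0,\nu}+\varepsilon\le\tau(1+\varepsilon)+\varepsilon.$$

Choosing $\beta=\beta_0$ in (5) yields the lower bound on $L_\tau$ and the upper bound on $U_\tau$. Lemma 2 gives $L_\tau\le U_\tau$.

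If $G$ is identifying, then $\theta_-(0)=\theta_+(0)=\theta(\beta_0)$, so crossing estimators are Fisher consistent. They therefore satisfy (3), and the case $\tau=0$ gives the reverse inequalities. $\square$

**Proof of Theorem 2.** By (3) and Theorem 1, it suffices to find when $\theta_-(\varepsilon)=0$ and when $\theta_+(\varepsilon)=\infty$. The function $\Delta_G(\beta_0,\cdot)$ is continuous by bounded convergence. Hence $\theta_-(\varepsilon)=0$ if and only if

$$\varepsilon\ge\Delta_G(\beta_0,0)=w(1/2)\int|\eta_{\beta_0}-1/2|\,dG=\min(2,c_M)(1/2-R).$$

Next, let $\|\nu_k\|\to\infty$ and $\nu_k/\|\nu_k\|\to v$. Then $\eta_{\nu_k}\to I(x^\top v>0)$ and $w(\eta_{\nu_k})\to1$ almost everywhere, so

$$\Delta_G(\beta_0,\nu_k)\to\int|\eta_{\beta_0}-I(x^\top v>0)|\,dG\ge R.$$

Equality holds for $v=\beta_0/\|\beta_0\|$. By compactness of the sphere, $\theta_+(\varepsilon)$ is finite for $\varepsilon<R$ and infinite for $\varepsilon>R$. $\square$

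The remaining upper bounds use the following lemma.

**Lemma 3** *Let the conditions in the first two sentences of Theorem 6 hold. Let the observations be independent with any average distribution $P$, and fix $\omega\in B$. Each of*

$$\sup_{\nu\in B}|(P_n-P)\psi_{\omega,\nu}|\qquad\text{and}\qquad\sup_{\nu\in B}|(P_n-P)\psi_{\nu,\omega}|$$

*is at most $r_n(d,\delta)$ with probability at least $1-\delta$.*

**Proof.** For each $y$, the function $t\mapsto|\chi(y,t)|$ is continuous and monotone with values in $[0,1]$. Thus $J_{y,z}=\{t:|\chi(y,t)|>z\}$ is empty, all of $(0,1)$, or of the form $(0,s)$ or $(s,1)$. We can write

$$\psi_{\omega,\nu}=(2y-1)\int_0^1\{I(C^+_{\nu,z})-I(C^-_{\nu,z})\}\,dz,$$

$$C^\pm_{\nu,z}=\{(x,y):\pm(\eta_\omega-\eta_\nu)(x)>0,\ \eta_\nu(x)\in J_{y,z}\}.$$

By Assumption 1, each of the two conditions defining $C^\pm_{\nu,z}$ has the form $a_0(x,y)+\sum_{j=1}^da_j(x,y)\nu_j>0$, with coefficients that do not depend on $\nu$. Sets of this form have VC dimension at most $d+1$. By Sauer's lemma, each class $\{C^\pm_{\nu,z}:\nu\in B\}$ has VC dimension at most a universal multiple of $d$.

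After symmetrization, the factor $2y-1$ is absorbed by the random signs. Conditionally on the data, the expected supremum of the Rademacher average over a class of VC dimension $k$ is at most a universal multiple of $\sqrt{k/n}$ (van der Vaart and Wellner 1996, Corollary 2.2.8 and Theorem 2.6.4). Integration over $z$ bounds the expectation of the first supremum by $C\sqrt{d/n}$. One observation changes the supremum by at most $2/n$, so the bounded differences inequality gives the claim.

For the second supremum, the condition $\eta_\nu\in J_{y,z}$ becomes the fixed condition $\eta_\omega\in J_{y,z}$, and the same argument applies. $\square$

**Proof of Theorem 3.** Write $P=P_{\beta_0,G}$, $S_n=S_{P_n}$, and $s_u(x)=\operatorname{sign}(x^\top u)$. The class

$$\mathcal H=\big\{s_u(x)\,\chi\{y,F(x^\top\nu)\}:u,\nu\in\mathbb R^p\big\}$$

is Donsker. Indeed, it is built by sums and products from $y$ and bounded monotone transforms of linear functions (van der Vaart and Wellner 1996, Lemmas 2.6.15 and 2.6.18, Examples 2.10.7 and 2.10.8). Put

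$$Z_n(u)=\sqrt nP_n\{s_u\chi(y,\eta_{\beta_0})\},\qquad e(u)=E\big(h\,|x^\top u_*|\,|s_u-s_{u_*}|\big),$$

$$W_n(\lambda)=\sup_u\{|Z_n(u)-Z_n(u_*)|-\lambda e(u)\}.$$

Since $h|x^\top u_*|>0$ almost surely, $e(u)\to0$ implies $s_u\to s_{u_*}$ in $L_2(G)$. Asymptotic equicontinuity and $\sup_u|Z_n(u)|=O_P(1)$ therefore give

$$\lim_{\lambda\to\infty}\limsup_{n\to\infty}\Pr\{W_n(\lambda)>\zeta\}=0\qquad\text{for all }\zeta>0. \tag{8}$$

The norm $H$ is differentiable at $u_*$ because $G(x^\top u_*=0)=0$. The function $\sigma H(u)-g^\top u$ has a minimum at $u_*$, so $g=\sigma E(hs_{u_*}x)$.

Fix $\lambda>0$ and let $\omega_n=\beta_0+\lambda u_*/\sqrt n$. We first localize the set $V_n=\{\nu:S_n(\omega_n,\nu)\le0\}$. As $1\le w\le2$,

$$P\psi_{\omega_n,\nu}\ge E|\eta_{\omega_n}-\eta_\nu|-2E|\eta_{\omega_n}-\eta_{\beta_0}|,$$

and the last expectation is $O(n^{-1/2})$. Lemma 3 then gives $\sup_{\nu\in V_n}E|\eta_\nu-\eta_{\beta_0}|=O_P(n^{-1/2})$. For $\|v\|\le1$,

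$$E|\eta_{\beta_0+v}-\eta_{\beta_0}|\ge E\Big\{|x^\top v|\min_{|s|\le\|x\|}f(x^\top\beta_0+s)\Big\}.$$

The right side is a norm in $v$, and the left side is non-decreasing along rays. Hence $\sup_{\nu\in V_n}\|\nu-\beta_0\|=O_P(n^{-1/2})$.

Now write $\nu=\beta_0+v/\sqrt n$ and $u=\lambda u_*-v$. Uniformly for $v$ in bounded sets,

$$\begin{aligned}\sqrt nS_n(\omega_n,\nu)&=Z_n(u)+\sqrt nE\{s_uw(\eta_\nu)(\eta_{\beta_0}-\eta_\nu)\}+o_P(1)\\&=Z_n(u)-E(hs_ux^\top v)+o_P(1).\end{aligned}$$

The first equality follows from asymptotic equicontinuity over $\mathcal H$, and the second from dominated convergence. We have $E(hs_ux^\top u_*)=1-e(u)$ and $H(u)\ge g^\top u/\sigma=\lambda-g^\top v/\sigma$. Therefore

$$-E(hs_ux^\top v)=H(u)-\lambda\{1-e(u)\}\ge-g^\top v/\sigma+\lambda e(u).$$

It follows that, uniformly over $\nu\in V_n$,

$$g^\top v\ge\sigma\{Z_n(u_*)-W_n(\lambda)\}+o_P(1).$$

Since $L_0\ge\inf\theta(V_n)$, differentiability of $\theta$ and (8) give $\sqrt n\{L_0-\theta(\beta_0)\}\ge\sigma Z_n(u_*)+o_P(1)$. The same argument for $-\theta$, with $-u_*$ in place of $u_*$, gives $\sqrt n\{U_0-\theta(\beta_0)\}\le\sigma Z_n(u_*)+o_P(1)$. The expansion follows from $L_0\le\hat\theta^{(CE)}\le U_0$, and the limit from the central limit theorem. $\square$

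**Proof of Theorem 4.** Definition (5) shows that

$$\sup_{\beta}S_n(\beta,\nu)\le\tau\quad\Longrightarrow\quad L_\tau\le\theta(\nu)\le U_\tau. \tag{9}$$

For all $\beta$ and $\nu$, we have $|P\psi_{\beta,\nu}|\le2E|\eta_{\beta_0}-\eta_\nu|\le2\sup f\cdot E\|x\|\cdot\|\nu-\beta_0\|$. Since $\mathcal H$ is Donsker, $\sup_\beta S_n(\beta,\tilde\beta)=O_P(n^{-1/2})$. With probability tending to one, (9) thus applies to $\nu=\tilde\beta$ and $\tau=\tau_n$. $\square$

**Proof of Theorem 5.** In parts (i) and (ii), we choose $1/2<t_1<t_2<1$ and put $x_j=F^{-1}(t_j)>0$. The measure $Q$ gives mass $1/2$ to each $x_j$, with proportion of ones $t_j+e_j$ for small $e_j$.

(i) The ratio $w(t)/w(1-t)$ is continuous and equals one at $1/2$. By Lemma 1, it is not constant on $(1/2,1)$. Choose $t_1,t_2$ at which it takes different values. There are then arbitrarily small $e_1,e_2$ such that

$$Q\psi_{2,1}=\tfrac12\sum_jw(t_j)e_j>0,\qquad Q\psi_{0,1}=-\tfrac12\sum_jw(1-t_j)e_j>0.$$

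Take them so small that $1/2<t_j+e_j<F(2x_j)$.

At each $x_j$, select the operation from the proof of Lemma 1 that attains the minimum in $w(t_j)$. Starting from $Q$, run it backwards until the proportion of ones equals $F(2x_j)$. This means removing zeros, adding ones, or turning zeros into ones, respectively. The result is a measure $P_{2,G}$ with positive mass at both points.

Running the selected operations forwards turns $P_{2,G}$ into $Q$. Each lowers the integral of $\psi_{2,1}$ by exactly its cost, because the corresponding constraint in (6) is an equality. The total cost is therefore

$$\Delta_G(2,1)-Q\psi_{2,1}<\Delta_G(2,1).$$

Dividing all measures by $|G|$ preserves this inequality. The function $\Delta_G(2,\cdot)$ is continuous and decreasing on $(-\infty,2]$, since $w(t)(u-t)$ decreases in $t<u$. Hence $\theta_->1$ at this cost, and a uniformly least biased functional must have $T(Q)>1$.

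The same construction with parameter $0$ in place of $2$, and with zeros and ones exchanged, forces $T(Q)<1$. This is a contradiction.

(ii) By the comparison with tailored functionals in Section 2.1, a uniformly least biased functional must stay, on each ball, between the infimum and supremum of the parameters of the model distributions in that ball.

Choose small $e_j$ with $\sum_je_j/t_j>0>\sum_je_j/(1-t_j)$, which is possible because $t_1\ne t_2$. Define

$$\varphi(x_j,y)=\frac{t_1y}{t_j},\qquad\varphi'(x_j,y)=\frac{(1-t_2)(1-y)}{1-t_j},$$

and let both functions vanish at all other $x$. They take values in $[0,1]$, and $Q\varphi>t_1$ and $Q\varphi'>1-t_2$. By continuity of $F$, there is $\zeta>0$ such that, for every probability design $G'$,

$$P_{\nu,G'}\varphi<Q\varphi\ \text{ if }\nu\le1+\zeta,\qquad P_{\nu,G'}\varphi'<Q\varphi'\ \text{ if }\nu\ge1-\zeta. \tag{10}$$

Take $\beta$ large. Starting from $Q$, move mass from $(x_2,0)$ to $(x_1,1)$ until the proportion of ones at $x_2$ is $F(x_2\beta)$. The proportion at $x_1$ is then at most $1-Q\{(x_1,0)\}<F(x_1\beta)$. Move mass from $(x_1,0)$ to $(x_1,1)$ until it equals $F(x_1\beta)$.

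The result is a model distribution $P$ whose total variation distance from $Q$ equals $P\varphi-Q\varphi$. By (10), every model distribution with $\nu\le1+\zeta$ is further from $P$. Hence $T(Q)\ge1+\zeta$.

Similarly, moving mass from $(x_1,1)$ and then from $(x_2,1)$ to $(x_2,0)$ produces a model distribution $P'$ with a large negative parameter. Its distance from $Q$ is $P'\varphi'-Q\varphi'$. Now (10) forces $T(Q)\le1-\zeta$, a contradiction.

(iii) Let $G$ be uniform on vectors $x_0,\dots,x_p$ that span $\mathbb R^p$ and sum to zero. For small $z>0$, let $Q$ have design $G$ and success probability $F(z)$ at every point. Some $j$ satisfies $x_j^\top\hat\beta(Q)\ge0$. Define $\beta_0$ by $x_k^\top\beta_0=z$ for $k\ne j$, so that $x_j^\top\beta_0=-pz$. Misclassification at $x_j$ shows that $Q\in\mathcal N_\varepsilon(P_{\beta_0,G})$ with

$$\varepsilon=\frac{F(z)-F(-pz)}{p+1}=F'(0)z\{1+o(1)\}\qquad(z\to0).$$

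Uniformly over $\nu$ with $\Delta_G(\beta_0,\nu)\le K\varepsilon$, all $x_k^\top\nu$ tend to zero. Since the numbers $x_k^\top(\nu-\beta_0)$ sum to zero,

$$(p+1)\Delta_G(\beta_0,\nu)=\{F'(0)+o(1)\}\sum_k|x_k^\top(\nu-\beta_0)|\ge\{2F'(0)+o(1)\}|x_j^\top\nu+pz|.$$

For $\theta(\nu)=x_j^\top\nu$, this gives $\theta_+(K\varepsilon)\le z\{K(p+1)/2-p+o(1)\}$. The right side is negative for small $z$, whereas $\theta\{\hat\beta(Q)\}\ge0$. $\square$

**Proof of Theorem 6.** (i) Apply Lemma 3 with $\omega=\beta_0$. On the resulting event, $S_Q(\beta_0,\nu)\le\tau$ and (7) imply

$$\Delta_G(\beta_0,\nu)\le P_n\psi_{\beta_0,\nu}+r_n(d,\delta)\le Q\psi_{\beta_0,\nu}+\varepsilon+r_n(d,\delta)\le\varepsilon'.$$

The conclusion follows from (5) and Lemma 2. The event does not depend on $\varepsilon$, $\tau$, $Q$, or $\theta$.

(ii) Let $P=P_{\beta_0,G}$, and let $A,D,M$ be the measures in the proof of Lemma 1 that turn $P$ into $Q=P_{\nu,G'}$. Independently delete each observation with probability $dD/dP$, misclassify it with probability $dM/dP$, and otherwise keep it.

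If $c_M=1$, we may take $A=D=0$, and the result is a random sample from $P_{\nu,G}$.

Otherwise $c_A=c_D=1$. Given their number $n_1$, the remaining observations are a random sample from the normalization of $Q-A$. Put $m=\lfloor n|Q|\rfloor$, and independently draw a binomial variable $m_1$ with parameters $m$ and $|Q-A|/|Q|$. Bring the number of remaining observations to $m_1$ by random deletions or by fresh draws from their distribution. Then add $m-m_1$ independent draws from the normalization of $A$. Up to order, the result is a random sample of size $m$ from $Q/|Q|$. Moreover, $|n_1-m_1|/n\to0$ and $(m-m_1)/n\to|A|$ in probability.

In both cases the cost converges in probability to $\Delta_G(\beta_0,\nu)<\varepsilon$. The design $G'$ is equivalent to $G$ and hence identifying, so the estimator converges to $\theta(\nu)$.

(iii) Let $G$ be uniform on the $p$ coordinate vectors, and put $a=\sqrt{p/n}/4$. Choose a maximal set $v^1,\dots,v^J\in\{-1,1\}^p$ with pairwise Hamming distances at least $p/4$. Hoeffding's inequality gives $J\ge e^{p/8}$. Let $\beta^j$ have success probability $(1+av^j_k)/2$ at the $k$th design point. Here $\Delta_G$ is a metric, and $\Delta_G(\beta^j,\beta^l)\ge a/4$ for $j\ne l$.

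The sample likelihood ratio $\Lambda_j$ of $\beta^j$ against $0$ satisfies $E_0\Lambda_j^2=(1+a^2)^n\le e^{p/16}$. Averaging over independent random signs shows that there are $\xi_j\in\{-1,1\}$ with

$$E_0\Big(J^{-1}\sum_j\xi_j\Lambda_j\Big)^2\le e^{p/16}/J\le e^{-p/16}.$$

Put $\theta(\nu)=\sum_j\xi_j\{1-8\Delta_G(\beta^j,\nu)/a\}_+$. Then $\xi_j\theta(\nu)\ge1/2$ whenever $\Delta_G(\beta^j,\nu)\le a/16=r$. For any estimator $T$,

$$\frac1J\sum_j\Pr\nolimits_{\beta^j}(\xi_jT>0)\le\frac12+\frac12E_0\Big|\frac1J\sum_j\xi_j\Lambda_j\Big|\le\frac{1+e^{-p/32}}2.$$

The claim follows for one of the values $\beta_0=\beta^j$. $\square$

**Proof of Theorem 7.** The set $B_N$ is affinely parametrized by $b_2,\dots,b_p$ and the increasing values $q(1/N),\dots,q\{(N-1)/N\}$. These range over a convex open subset of $\mathbb R^{p+N-2}$, so Lemmas 2 and 3 apply to $B_N$.

Let $\beta_0=(b_0,q_0)$, and let $\omega=(b_0,q_N)\in B_N$, where $q_N$ agrees with $q_0$ at the knots. The two links are increasing and reach each level $k/N$ at the same point. Hence $|\eta_\omega-\eta_{\beta_0}|\le1/N$. With $P=P_{\beta_0,G}$, every $\nu\in B_N$ therefore satisfies

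$$P\psi_{\omega,\nu}\ge\int w(\eta_\nu)\{|\eta_\omega-\eta_\nu|-1/N\}\,dG\ge\Delta_G(\beta_0,\nu)-4/N.$$

On the event of Lemma 3, inequality (7) shows that $S_Q(\omega,\nu)\le\tau$ implies $\Delta_G(\beta_0,\nu)\le\varepsilon'$. Taking $\beta=\omega$ in (5) and using Lemma 2 proves the first claim.

For the second claim, obtain $\nu_\pm\in B_N$ from $\omega$ by adding $\pm n^{-1/3}$ to the $j$th coefficient. The Lipschitz and moment conditions, together with the uniform approximation of the link, give $E|\eta_{\nu_\pm}-\eta_{\beta_0}|=O(n^{-1/3})$. Since $|P\psi_{\beta,\nu_\pm}|\le2E|\eta_{\nu_\pm}-\eta_{\beta_0}|$, the second bound of Lemma 3 gives

$$\sup_{\beta\in B_N}S_n(\beta,\nu_\pm)=O_P(n^{-1/3}).$$

By (9), with probability tending to one, $[L_{\tau_n},U_{\tau_n}]$ contains both $b_{0j}-n^{-1/3}$ and $b_{0j}+n^{-1/3}$. It then contains $\tilde\theta$ with probability tending to one. $\square$
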